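# The Price of Local Corruption in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with adversarially corrupted rewards and transitions. Existing bounds charge each episode its largest corruption, even where the comparator policy never goes. We show that the right charge is local. A state-action pair that the comparator is expected to visit $N$ times costs the sum of its $N$ largest corruptions. Let $C^{\rm loc}$ be the total over all pairs. In tabular MDPs, a learner that knows nothing about the corruption achieves regret $\widetilde O(\sqrt T)+6\,C^{\rm loc}$ over $T$ episodes. A lower bound matches this charge up to polylogarithmic factors, for every scale of visitation probability and every distribution of corruption sizes. In particular, charging only the corruption that the comparator meets on average is impossible. We also give a polynomial-time algorithm, at the cost of a polynomial factor on $C^{\rm loc}$. Its leading term is minimax optimal up to horizon and logarithmic factors, and it extends to state aggregation and linear MDPs. This answers an open question of Wei, Dann and Zimmert (2022).

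## 1 Introduction

Regret bounds in reinforcement learning usually assume that every episode comes from one Markov decision process (MDP). Some such assumption is needed. If transitions change arbitrarily, competing with the best fixed policy takes exponentially many episodes (Tian et al., 2021). Corruption-robust learning keeps a *nominal* MDP, lets an adversary depart from it, and asks for regret that grows with the size of the departure.

After work by Lykouris et al. (2021), Chen et al. (2021) and Wu et al. (2021), Wei et al. (2022) obtained regret $\widetilde O(\sqrt T+C^{\sf a})$ without knowing $C^{\sf a}$. Their measure $C^{\sf a}$ adds up, over episodes, the largest corruption of any state-action pair. It is linear in $T$ as soon as one pair is unreliable in every episode, even if no good policy uses that pair.

For misspecified state aggregation, better guarantees are known. Agarwal et al. (2020) and Zanette et al. (2021) pay only for the model error along the comparator's trajectory. Wei et al. (2022) closed their paper by asking whether corruption has a similar local notion, and whether it can be handled without prior knowledge. We study the sharp form of their question: *how much of the corruption does a learner have to pay for?*

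The natural guess is to weight each corruption by the probability that the comparator meets it. This guess is wrong. The learner does not know the comparator, and the adversary can arrange that other policies reach a pair only in the episodes in which it is corrupted. The correct measure $C^{\rm loc}$ therefore places the comparator's visits to each pair in that pair's worst episodes. Pairs that the comparator avoids are free, however they behave.

Theorem 2 gives regret $\widetilde O(\sqrt T)+6\,C^{\rm loc}$. The coefficient does not depend on the numbers of states and actions or on the horizon. Theorem 3 gives the matching lower bound. The upper bound holds for all nominal models at once, so it also applies to an arbitrary sequence of MDPs with no designated nominal model.

**Efficient algorithms and function approximation.** The learner of Theorem 2 is not efficient. Section 4 gives an efficient one, which audits each region of the MDP and penalizes regions that deliver less than predicted. A new estimator keeps its leading term at $\sqrt{SAT}$, although the adversary can manipulate the value functions being estimated. For state aggregation, we obtain the episodic form of the guarantee of Agarwal et al. (2020) with the optimal dependence on $T$ and on the number of cells.

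Table 1 summarizes the bounds. Appendix A discusses related work and the origin of the techniques.

**Table 1.** Factors of $H$, logarithms and lower-order terms are omitted, except that the coefficient 6 is exact. The symbol $*$ marks an inefficient algorithm.

| Setting | Result | Regret | Restrictions |
|---|---|---|---|
| Tabular | Wei et al. (2022) | $\sqrt{SAT}+SA\,C^{\sf a}$ | global measure |
| Tabular | Theorem 2 | $\sqrt{S^4A^3T}+6\,C^{\rm loc}$ | $*$ |
| Tabular | Theorem 3 | at least $C^{\rm loc}$ | $A$ is any small power of $T$ |
| Tabular | Theorem 7 | $\sqrt{SAT}+S^2A\,C^{\rm loc}$ | |
| Aggregation, $m$ cells | Theorem 7 | $\sqrt{mT}+m^2C^{\rm loc}$ | |
| Linear MDP, $m$ cells | Theorem 9 | $m\sqrt{d^3T}+md\,C^{\rm loc}$ | |

## 2 Problem Setting

The state space is countable and has $H$ layers, followed by a terminal state of value zero. Each layer has at most $S$ states, where $S$ may be infinite. There are $A$ actions. The nominal MDP has mean rewards $\sigma(x,a)\in[0,1/H]$, transitions $p(\cdot|x,a)$, and Bellman operator
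$$(\mathcal Tf)(x,a)=\sigma(x,a)+\mathbb E_{x'\sim p(\cdot|x,a)}f(x').$$

The state-action pairs are partitioned into $m$ known **cells**, each contained in one layer. In the tabular setting every pair is its own cell, so $m\le HSA$.

**Protocol.** In episode $t$, the adversary uses the past to choose an initial state $x_{t,1}$ and an MDP $M_t$ with Bellman operator $\mathcal T_t$. The learner sees $x_{t,1}$ and chooses a policy using fresh randomness. It then observes a trajectory $(x_{t,h},a_{t,h},r_{t,h})_{h\le H}$ of $M_t$, with $r_{t,h}\in[0,1/H]$. Write $r_t=\sum_h r_{t,h}$. The corruption of cell $z$ is
$$e_t(z)=\sup_{(x,a)\in z}\ \sup_{0\le f\le1}|(\mathcal T_tf-\mathcal Tf)(x,a)|\in[0,2].$$
The inner supremum is the absolute change in mean reward plus the total variation (TV) distance between the transitions.

**Regret.** For a Markov policy $\pi$ with nominal value $V^\pi$, let
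$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(V^\pi(x_{t,1})-r_t\big).$$
The learner is credited with the reward it collects. A local guarantee requires this, because an action that is improved in every episode cannot be told from a nominally good one. Wei et al. (2022) credit the learner with nominal values instead. With high probability, the two regrets differ by at most $C^{\sf a}+\widetilde O(\sqrt T)$.

**Notation.** We fix a confidence level $\delta\in(0,1)$ and put $\delta'=\delta/(4T^2)$ and $J=\lceil\log_2T\rceil$. We put $\iota=c_0\ln(2mHT/\delta)$, where the absolute constant $c_0$ is large enough for all union bounds below. The **grid** is the set of integer multiples of $1/(HT)$. The notation $\widetilde O$ hides logarithmic factors.

### 2.1 Three Ways to Add Up Corruption

Let $q_t^\pi(z)$ be the probability that $\pi$ visits $z$ in the nominal MDP, starting from $x_{t,1}$. Let $N^\pi(z)=\sum_tq_t^\pi(z)$. The global and averaged measures are
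$$C^{\sf a}=H\sum_t\max_ze_t(z),\qquad C^{\rm avg}(\pi)=\sum_z\sum_tq_t^\pi(z)e_t(z).$$
The **local corruption** is
$$
\begin{aligned}
C^{\rm loc}(\pi)&=\sum_z\max\Big\{\sum_tw_te_t(z):\ w\in[0,1]^T,\ \sum_tw_t=N^\pi(z)\Big\}\\
&=\sum_z\min_{\epsilon\in[0,2]}\Big\{N^\pi(z)\,\epsilon+\sum_t(e_t(z)-\epsilon)_+\Big\}.
\end{aligned}\tag{1}
$$
The equality is linear programming duality, familiar from conditional value at risk (Rockafellar and Uryasev, 2000). The second form splits the corruption in two. A persistent part $\epsilon$ is charged per visit, and the excess above it is charged in full.

We record four consequences.

- We have $C^{\rm avg}(\pi)\le C^{\rm loc}(\pi)$, with equality if $e_t$ does not depend on $t$. In that case both are the local misspecification of $\pi$.
- For a deterministic policy in the tabular setting, $C^{\rm loc}(\pi)\le S\,C^{\sf a}$. In the other direction, $C^{\rm loc}(\pi)$ can vanish while $C^{\sf a}$ is linear in $T$.
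- If the initial state is fixed, then $C^{\rm loc}(\pi)\le\sum_z\min\{2N^\pi(z),\sum_te_t(z)\}\le\sqrt{2mT\,C^{\rm avg}(\pi)}$.
- By the simulation lemma, the total value of $\pi$ in $M_1,\dots,M_T$ is within $C^{\rm avg}(\pi)$ of its total nominal value.

## 3 The Statistical Price of Local Corruption

This section concerns tabular MDPs.

### 3.1 An Upper Bound with a Constant Coefficient

Represent the model of a pair by $y=(\sigma,p)$, with distance $\|y-y'\|=|\sigma-\sigma'|+\mathrm{TV}(p,p')$. Write $M_z$ for the model of pair $z$ in an MDP $M$.

A **hypothesis** $\phi$ assigns two things to each pair $z$: a model $y_z=(\sigma_z,p_z)$ from a fixed $1/(HT)$-net, and a grid point $\epsilon_z\in[0,2]$. The set $\Phi$ of hypotheses satisfies $\ln|\Phi|=\widetilde O(mS)$. Define
$$W_\phi(x)=\Big(\max_a\big[\sigma_{(x,a)}+p_{(x,a)}W_\phi-3\epsilon_{(x,a)}\big]\Big)_+\in[0,1],$$
and let $\pi_\phi$ choose a maximizing action. For an initial state $x_1$, put
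$$U(\phi,M)=W_\phi(x_1)-6\sum_z(\|M_z-y_z\|-\epsilon_z)_+.$$

The learner rounds each observed reward at random to $0$ or $1/H$, preserving its mean. The observed trajectory $o$ then ranges over a finite set, and $M$ over a compact set. Let $n_0=2m\lceil\log_2(mT)+3\rceil^2$.

**Lemma 1.** *Let $g_0\in[1/T,1]$ and $\gamma=5184\,mn_0/g_0$. Fix an initial state and a strictly positive distribution $\nu$ on $\Phi$. There are a distribution $\omega$ over deterministic policies and strictly positive distributions $\nu'(\cdot|\pi,o)$ on $\Phi$ such that, for all $\phi$ and $M$,*
$$U(\phi,M)-\mathbb E_{\pi\sim\omega}V_M^\pi(x_1)-\gamma\left(1-\mathbb E_{\pi\sim\omega,\ o\sim(M,\pi)}\sqrt{\frac{\nu(\phi)}{\nu'(\phi|\pi,o)}}\right)\le5g_0.\tag{2}$$

The main difficulty is that, in a mixture of MDPs, the apparent model of a pair depends on the policy used to reach it. There are exponentially many policies. We group them by how often they reach the pair and by how suboptimal they are. From each group we keep the two policies whose apparent models are farthest apart. By the triangle inequality, these two **witnesses** reveal any disagreement with any hypothesis up to a constant factor. This is why no dimension enters the coefficient.

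**Algorithm 1.** Start with the uniform distribution $\nu_1$. In episode $t$, apply Lemma 1 to $x_{t,1}$ and $\nu_t$. Play $\pi_t\sim\omega$, observe $o_t$, and set $\nu_{t+1}=\nu'(\cdot|\pi_t,o_t)$.

**Theorem 2.** *Run Algorithm 1 with $g_0=\min\{1,\sqrt{mn_0\ln(2|\Phi|/\delta)/T}\}$. With probability at least $1-\delta$, simultaneously for every nominal MDP and every policy $\pi$,*
$$\mathrm{Reg}(\pi)\le\widetilde O\big(\sqrt{m^3ST}\big)+6\,C^{\rm loc}(\pi).$$

The nominal MDP may thus be chosen in hindsight. For an arbitrary sequence of MDPs, the regret against the actual total value of $\pi$ is at most $\widetilde O(\sqrt{m^3ST})$ plus seven times the smallest $C^{\rm loc}(\pi)$ over nominal models.

### 3.2 A Matching Lower Bound

One hard instance would not show that (1) is the right measure, since (1) and $C^{\rm avg}$ agree on many instances. We therefore prescribe both the visitation probability and the distribution of corruption sizes.

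**Theorem 3.** *Let $L,k\ge1$ be integers and let $F:[0,1]\to[0,1/H]$ be nonincreasing, where $H=L+1$. Put*
$$q=2^{-L},\qquad\bar q=q\sum_{i=0}^k\binom Li\le qH^k,\qquad A=\big\lceil L(2T)^{1/(k+1)}\big\rceil.$$
*For every learner there are a nominal MDP with $A$ actions and at most two states per layer, a policy $\pi$, and an i.i.d. sequence of corrupted MDPs with the following properties.*

1. *Of the pairs that $\pi$ can visit, only one is ever corrupted. The policy visits it with probability $q$, and its corruption has the law of $F(u)$ for $u$ uniform on $[0,1]$.*
2. *The regret satisfies*
$$\mathbb E\,\mathrm{Reg}(\pi)\ge\frac{Tq}{2\bar q}\int_0^{\bar q}F(u)\,du\ge\frac{\mathbb E\,C^{\rm loc}(\pi)}{2H^k}.$$

For fixed $k$ and $q\ge1/T$, the factor $H^k$ is polylogarithmic in $T$. The size of the MDP is $\widetilde O(T^{1/(k+1)})$, which is an arbitrarily small power of $T$ when $k$ is large.

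**Corollary 4.** *For no constant $c$ does a learner guarantee $\mathbb E\,\mathrm{Reg}(\pi)=\widetilde O\big(m^c(\sqrt T+\mathbb E\,C^{\rm avg}(\pi))\big)$.*

The proof gives regret $\widetilde\Omega(T^{3/4})$ with $\mathbb E\,C^{\rm avg}=\widetilde O(\sqrt T)$. This matches the rate $\sqrt{T\,C^{\rm avg}}$ implied by Theorem 2 and Section 2.1.

## 4 Efficient Algorithms via Auditing and Model Selection

We return to general cells. For a vector of tolerances $\epsilon\in[0,2]^m$, define
$$C^{\rm ex}(\epsilon)=\max_z\sum_t(e_t(z)-\epsilon(z))_+.$$
By (1), some $\epsilon$ satisfies $\langle N^\pi,\epsilon\rangle+C^{\rm ex}(\epsilon)\le C^{\rm loc}(\pi)$.

Model selection over all vectors $\epsilon$ would require exponentially many base learners. We instead learn $\epsilon$ cell by cell, and use model selection only for the scalar $C^{\rm ex}$.

### 4.1 A Known Budget

Suppose that we are given a budget $\theta$ for the excess. Each cell has an **estimator**. From its past samples and the next layer's value function, it produces a function $\widehat Q_t$ on the cell. Its accuracy is described by
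$$G(n)=\sqrt{\beta_1n}+\beta_2\theta+\beta_3.$$

**Algorithm 2: AUDIT$(\theta)$.** Each cell has a penalty $\lambda(z)$, initially $1/(HT)$, and a deficit $Z(z)$, initially zero. In episode $t$:

1. For $h=H,\dots,1$ and each cell $z$ in layer $h$, obtain $\widehat Q_t$. On $z$, let $Q_t$ be $\widehat Q_t-\lambda(z)$ clipped to $[0,1]$. Let $V_t(x)=\max_aQ_t(x,a)$.
2. Act greedily with respect to $Q_t$.
3. For the cell $z$ visited at each step $h$, add $Q_t(x_{t,h},a_{t,h})-r_{t,h}-V_t(x_{t,h+1})$ to $Z(z)$.
4. If this was the $n$-th visit to $z$ and $Z(z)>B(n):=G(n)+\theta+\sqrt{2n\iota}$, double $\lambda(z)$ and reset $Z(z)$ to zero.

**Assumption 1.** There are known $\Lambda,\beta_1,\beta_2,\beta_3\ge1$ such that, for every $\theta$ and every adversary, the following holds in AUDIT$(\theta)$ with probability at least $1-\delta'$. For every cell $z$, every $\epsilon\in[0,2]$ and every $t\le T$ with $\sum_{\tau\le t}(e_\tau(z)-\epsilon)_+\le\theta$:

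- (i) $\widehat Q_t\ge\mathcal TV_t-\Lambda\epsilon$ on $z$.
- (ii) If $z$ is visited $n$ times in episodes $\tau\le t$, the sum of $(\widehat Q_\tau-\mathcal TV_\tau-\Lambda\epsilon)_+$ over these visits is at most $G(n)$.

The estimator is not told $\epsilon$. The audit stops raising a penalty once it is of order $\Lambda\epsilon(z)$. The penalty pays for the learner's own visits to $z$, and it lowers the comparator's value only in proportion to the comparator's visits.

To state this, let $v_t=(V^\pi(x_{t,1})-5\Lambda\langle q_t^\pi,\epsilon\rangle)_+$ and $I=1+\lceil\log_2(8\Lambda HT)\rceil$. Put
$$\kappa=Im(\beta_2+1),\qquad\mathcal R=I\Big((\sqrt{\beta_1}+\sqrt{2\iota})\sqrt{mHT}+m(\beta_3+2)\Big).$$

**Lemma 5.** *Under Assumption 1, with probability at least $1-2\delta'$, AUDIT$(\theta)$ satisfies*
$$\sum_{\tau\le t}(v_\tau-r_\tau)\le\mathcal R+\kappa\theta$$
*for all $\pi$, $\epsilon$ and $t\le T$ with $\max_z\sum_{\tau\le t}(e_\tau(z)-\epsilon(z))_+\le\theta$.*

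### 4.2 An Unknown Budget

As in the COBE algorithm of Wei et al. (2022), we sample base learners at geometrically decreasing rates and compare their rewards. The analysis of COBE uses the fact that no learner can earn much more than the comparator. That fails here, because uncharged corruption may help some learners. False alarms can therefore occur.

We choose the threshold so that each false alarm certifies a gain over the benchmark. This gain pays for the next epoch.

**Algorithm 3.** Let $\alpha_j\propto2^{-j}$ be a distribution on $\{0,\dots,J\}$. Put
$$\theta_k=2^k(8\iota+2\mathcal R/\kappa),\qquad E_k=2\kappa\theta_k,\qquad\Gamma=3(J+1).$$
For epochs $k=0,1,\dots$, until $T$ episodes have passed:

1. Start fresh copies $0,\dots,J$ of AUDIT$(\theta_k)$.
2. In each episode, draw $j_t\sim\alpha$, and run and update copy $j_t$. Let $R_j$ be the total reward of copy $j$ in this epoch.
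3. End the epoch when $R_j/\alpha_j-R_i/\alpha_i>\Gamma E_k/\alpha_j$ for some $i<j$.

**Theorem 6.** *Under Assumption 1, for any fixed $\pi$, Algorithm 3 satisfies with probability at least $1-\delta$*
$$\mathrm{Reg}(\pi)\le\widetilde O\Big(\sqrt{\beta_1mHT}+m(\beta_2+\beta_3)+\Lambda\Big)+\min_\epsilon\Big\{5\Lambda\langle N^\pi,\epsilon\rangle+\widetilde O(m\beta_2)\,C^{\rm ex}(\epsilon)\Big\}.$$

## 5 Applications

Appendix E constructs two estimators that run in polynomial time. The upper bounds in this section hold for any fixed $\pi$ with probability at least $1-\delta$.

**Theorem 7.** *Suppose that the nominal rewards and transitions are constant on each cell. Let $D=\min\{S,m\}$ and choose $K\in[1,D]$. A polynomial-time algorithm satisfies*
$$\mathrm{Reg}(\pi)\le\widetilde O\Big(\sqrt{mHTD/K}+mD\Big)+\min_\epsilon\Big\{O(\log2K)\langle N^\pi,\epsilon\rangle+\widetilde O(mK)\,C^{\rm ex}(\epsilon)\Big\}.$$

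With $K=D$, the leading term is within $\widetilde O(\sqrt H)$ of the $\Omega(\sqrt{mT})$ lower bound for $m$-armed bandits. In tabular MDPs, taking $\epsilon=0$ bounds the last term by $\widetilde O(KSA\,C^{\sf a})$. Thus, up to horizon and logarithmic factors, $K=S$ matches the leading term of Wei et al. (2022), and $K=1$ matches their coefficient of $C^{\sf a}$.

**Corollary 8.** *Consider any fixed MDP with a fixed initial state, and any partition into $m$ cells. Let $\epsilon(z)$ be the diameter of the set of models of the pairs in $z$. Let $q^\pi(z)$ be the probability that $\pi$ visits $z$ in this MDP. Without knowing $\epsilon$, a polynomial-time algorithm has regret against $\pi$ at most*
$$\widetilde O\big(\sqrt{mHT}+m^2\big)+O(\log2m)\,T\sum_zq^\pi(z)\epsilon(z).$$

For linear models, assume known features $\psi(x,a)\in\mathbb R^d$ with $\|\psi\|\le1$. Assume also that, for every cell and every $0\le f\le1$, we have $\mathcal Tf=\psi^\top w$ on that cell for some $\|w\|\le2\sqrt d$. A linear MDP (Jin et al., 2020) satisfies this for every partition.

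**Theorem 9.** *In the linear setting, a polynomial-time algorithm satisfies*
$$\mathrm{Reg}(\pi)\le\widetilde O\big(m\sqrt{d^3HT}\big)+\min_\epsilon\Big\{\widetilde O(\sqrt d)\langle N^\pi,\epsilon\rangle+\widetilde O(md)\,C^{\rm ex}(\epsilon)\Big\}.$$

The partition sets the resolution at which corruption is localized. Linear structure cannot make a fine resolution free.

**Proposition 10.** *Even for $d=3$ and $H=1$, every learner has expected regret at least $\frac12\min\{T,\lfloor m/2\rfloor\}$ on some instance with $C^{\rm loc}(\pi)=0$.*

## 6 Conclusions and Open Problems

Local misspecification has a counterpart for corruption, and it can be handled without prior knowledge. The counterpart is a sum over each pair's worst episodes, and it cannot be replaced by an average. Three questions remain.

- Can a polynomial-time algorithm have a constant coefficient on $C^{\rm loc}$?
- Can any algorithm combine that coefficient with a minimax leading term?
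- Are gap-dependent bounds possible when the MDP is unrestricted away from the comparator?

## Appendix A. Related Work

**Corrupted MDPs.** Jin et al. (2023) allow arbitrary rewards and charge only transition corruption, still through a maximum over pairs. In Theorem 3 the comparator's transitions are never corrupted. Reward corruption therefore stops being free once transitions are charged locally. He et al. (2022) and Ye et al. (2023) obtain additive corruption terms with function approximation, but do not localize them to the comparator.

**Misspecification.** Agarwal et al. (2020) and Zanette et al. (2021) give local guarantees for a fixed discounted MDP. The better of their sample complexities is cubic in the inverse accuracy. Dong et al. (2019) obtain $\sqrt T$ regret for aggregation with a uniform error in the optimal action values. Li and Yang (2023) assume a small average error under every policy. Liu et al. (2024) allow errors proportional to suboptimality.

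**Unobserved opponents.** An adversary that always obeys $e_t(z)\le\epsilon(z)$ can be viewed as an opponent in a Markov game. Regret against the value of that game gives a local bound for such persistent corruption. Tian et al. (2021) achieve rate $T^{2/3}$ efficiently. Appel and Kosoy (2025) and Liu et al. (2026) achieve rate $\sqrt T$ inefficiently. This reduction does not handle occasional large corruption, since one bad episode forces $\epsilon(z)$ to be large.

**Techniques.** Algorithm 1 uses exploration by optimization (Lattimore and György, 2021), in the high-probability form of Foster et al. (2022). Related treatments of hypotheses that only constrain the environment appear in Appel and Kosoy (2025) and Liu et al. (2025). Inverse-gap sampling goes back to Abe and Long (1999), and Foster et al. (2021) apply it to policy covers. The witness argument is what we add.

Algorithm 3 modifies COBE. Lim et al. (2013) test individual pairs for adversarial behavior, with known uncertainty sets. Our first estimator builds on reference-advantage decompositions (Zhang et al., 2020). Our second combines uncertainty weights (He et al., 2022) with uncertainty levels (Takemura et al., 2021; Vial et al., 2022). Theorem 3 hides a key behind fresh random bits, an idea used by Tian et al. (2021).

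## Appendix B. Concentration Inequalities

Besides the Azuma–Hoeffding inequality, we use three standard facts. Let $s>0$.

**(F1) Freedman's inequality** (Beygelzimer et al., 2011). Let $Y_1,\dots,Y_n$ be martingale differences with $|Y_k|\le b$, and fix $\eta\in(0,1/b]$. With probability at least $1-2e^{-s}$,
$$\Big|\sum_kY_k\Big|\le\eta\sum_k\mathbb E[Y_k^2\mid\text{past}]+s/\eta.$$

**(F2) Subsampling.** Let $c_t\in[0,2]$ be predictable, and let $\chi_t$ be conditionally Bernoulli$(\alpha)$. With probability at least $1-e^{-s}$, we have $\sum_t\chi_tc_t\le2\alpha\sum_tc_t+2s$. This follows from $\mathbb E[e^{\chi_tc_t/2}\mid\text{past}]\le e^{\alpha c_t}$ and Markov's inequality.

**(F3) Self-normalized bound** (Abbasi-Yadkori et al., 2011). Let $g_k\in\mathbb R^d$ be predictable with $\|g_k\|\le1$. Let $Y_k$ be conditionally 1-sub-Gaussian, and put $\Sigma_n=\mathrm{Id}+\sum_{k\le n}g_kg_k^\top$. With probability at least $1-e^{-s}$, for all $n\le T$,
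$$\Big\|\sum_{k\le n}g_kY_k\Big\|_{\Sigma_n^{-1}}^2\le d\ln(1+T)+2s.$$

We apply these facts along the visits to a cell, padding with zeros after the last visit.

## Appendix C. Proofs for Section 3

### Proof of Lemma 1

**Reduction to a prior.** Restrict $\omega$ and $\nu'$ to be strictly positive. Use the coordinates $\omega(\pi)$ and $\omega(\pi)\nu'(\phi|\pi,o)$, which range over a convex set. The left side of (2) is convex in them, because $(s,t)\mapsto s^{3/2}t^{-1/2}$ is convex. It is continuous in $(\phi,M)$, which ranges over a compact set.

By Sion's minimax theorem, it suffices to fix a prior $\mu$ on $(\phi,M)$ and make the expected left side at most $4g_0$. For this purpose we may allow zero probabilities, since mixing with the uniform distribution approaches the same value.

Let $\mathbb P^\pi$ be the law of the trajectory of $\pi$ when $M$ is drawn from $\mu$. Let $\mathbb P_\phi^\pi$ be this law conditional on $\phi$, and put $\Delta_\phi(\pi)=\mathrm{TV}(\mathbb P^\pi_\phi,\mathbb P^\pi)$. Under $\mathbb P^\pi$, define:

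- $v(\pi)$, the expected total reward;
- $a_z^\pi$, the probability of visiting $z$;
- $y_z^\pi$, the mean reward and next-state law conditional on that visit.

Put $\bar v=\max_\pi v(\pi)$ and $g(\pi)=\bar v-v(\pi)+g_0\in[1/T,2]$.

**Choosing witnesses.** For each $z$, group the policies with $a_z^\pi\ge1/(mT)$ by the integers $\lfloor\log_2a_z^\pi\rfloor$ and $\lfloor\log_2g(\pi)\rfloor$. From each group choose two policies, possibly equal, whose models $y_z^\pi$ are farthest apart. The resulting list has at most $n_0$ entries, counted with multiplicity.

Let $\omega$ give each entry $\pi'$ probability $g_0/(n_0g(\pi'))\le1/n_0$. Put the remaining mass on a maximizer of $v$. Then
$$\mathbb E_\omega v(\pi)\ge\bar v-g_0.\tag{3}$$

**What a witness can show.** Fix $\phi$, and let $\theta_z=\mathbb E[(\|M_z-y_z\|-\epsilon_z)_+\mid\phi]$. For a trajectory law $\mathbb P$, define
$$\Psi_z(\mathbb P)=\sup_{0\le f\le1,\ \pm}\mathbb E_{\mathbb P}\Big[\mathbf 1\{z\text{ is visited}\}\big(\pm(r+f(x')-\sigma_z-p_zf)-\epsilon_z\big)\Big],$$
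where $(r,x')$ is the outcome of the visit.

Conditioning on $M$ gives $\Psi_z(\mathbb P_\phi^{\pi'})\le\theta_z$ for every $\pi'$. The integrand lies in $[-4,2]$, so $\Psi_z$ is 6-Lipschitz in total variation. Hence
$$a_z^{\pi'}\big(\|y_z^{\pi'}-y_z\|-\epsilon_z\big)=\Psi_z(\mathbb P^{\pi'})\le\theta_z+6\Delta_\phi(\pi').\tag{4}$$

**Comparison with $\pi=\pi_\phi$.** Telescope $W_\phi$ along a trajectory of $\mathbb P^\pi$. States with $W_\phi=0$ contribute a nonpositive amount, so
$$W_\phi(x_1)-v(\pi)\le\sum_za_z^\pi\big(\|y_z^\pi-y_z\|-3\epsilon_z\big)_+.\tag{5}$$
Pairs with $a_z^\pi<1/(mT)$ contribute at most $2/T$ in total.

For any other $z$, let $\pi',\pi''$ be the witnesses of the group of $\pi$, where $\pi'$ is the one whose model is farther from $y_z$. Then
$$\|y_z^\pi-y_z\|\le\|y_z^{\pi''}-y_z^{\pi'}\|+\|y_z^{\pi'}-y_z\|\le3\|y_z^{\pi'}-y_z\|.$$
Also $a_z^\pi\le2a_z^{\pi'}$ and $g(\pi')\le2g(\pi)$. By (4) and the AM–GM inequality, the term of $z$ in (5) is at most
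$$6\theta_z+36\Delta_\phi(\pi')\le6\theta_z+\frac{g(\pi)}m+\frac{648\,m\,\Delta_\phi(\pi')^2}{g(\pi')}.$$

Different pairs use different entries of the list. Sum over $z$, and use (3), $v(\pi)+g(\pi)=\bar v+g_0$ and $1/T\le g_0$. This gives
$$W_\phi(x_1)-6\sum_z\theta_z-\mathbb E_\omega v\le4g_0+\frac\gamma8\,\mathbb E_{\pi'\sim\omega}\Delta_\phi(\pi')^2.\tag{6}$$

**Choosing the update.** Let $\nu'$ be the posterior of $\phi$. Write $\mathsf h(P,Q)=1-\sum\sqrt{PQ}$, so that $\mathrm{TV}^2\le2\mathsf h$. Fix a policy $\pi$. Let $\mathbb J$ be the joint law of $(\phi,o)$, and let $\mu_\Phi$ be its first marginal. Then
$$1-\mathbb E_{\mathbb J}\sqrt{\nu(\phi)/\nu'(\phi|\pi,o)}=\mathsf h(\mathbb J,\nu\otimes\mathbb P^\pi).$$
The triangle inequality for $\sqrt{\mathsf h}$ and data processing give
$$
\begin{aligned}
\mathbb E_\phi\Delta_\phi(\pi)^2&\le2\mathsf h(\mathbb J,\mu_\Phi\otimes\mathbb P^\pi)\\
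&\le4\mathsf h(\mathbb J,\nu\otimes\mathbb P^\pi)+4\mathsf h(\nu,\mu_\Phi)\le8\mathsf h(\mathbb J,\nu\otimes\mathbb P^\pi).
\end{aligned}
$$
Averaging (6) over $\phi$ now bounds the expected left side of (2) by $4g_0$. ∎

### Proof of Theorem 2

If $g_0=1$, the claim follows from $\mathrm{Reg}(\pi)\le T$. Otherwise, fix $\phi$ and let $X_t=\sqrt{\nu_t(\phi)/\nu_{t+1}(\phi)}$. Let $\mathbb E_t$ condition on the past and on the adversary's choice in episode $t$.

The product $\prod_tX_t/\mathbb E_tX_t$ has mean one, and $\prod_tX_t\ge|\Phi|^{-1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\phi$ satisfies
$$\sum_t(1-\mathbb E_tX_t)\le-\sum_t\ln\mathbb E_tX_t\le\tfrac32\ln(2|\Phi|/\delta).$$
Write $U_t$ for $U$ with initial state $x_{t,1}$. Sum (2) and apply Azuma's inequality to $r_t$. With probability at least $1-\delta$, every $\phi$ satisfies
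$$\sum_t\big(U_t(\phi,M_t)-r_t\big)\le5g_0T+\tfrac32\gamma\ln(2|\Phi|/\delta)+\sqrt{T\iota}=\widetilde O(\sqrt{m^3ST}).$$

Now take any nominal MDP and any $\pi$. Let $\epsilon(z)$ attain the minima in (1). Choose $y_z$ within $1/(HT)$ of the nominal model. Obtain $\epsilon_z$ by rounding $\epsilon(z)+1/(HT)$ up to the grid and capping it at 2. Then
$$(\|(M_t)_z-y_z\|-\epsilon_z)_+\le(e_t(z)-\epsilon(z))_+.$$
Moreover, $W_\phi(x)\ge(\mathcal TW_\phi)(x,a)-3\epsilon(x,a)-7/(HT)$ for all $(x,a)$. Unrolling this under $\pi$ gives
$$W_\phi(x_{t,1})\ge V^\pi(x_{t,1})-3\langle q_t^\pi,\epsilon\rangle-7/T.$$
Hence $\sum_tU_t(\phi,M_t)\ge\sum_tV^\pi(x_{t,1})-6C^{\rm loc}(\pi)-7$. ∎

### Proof of Theorem 3

**Construction.** States are either *live* or *dead*, and the initial state is live. In the nominal MDP, each of the first $L$ steps keeps a live trajectory alive with probability $1/2$, whatever the action. Dead trajectories stay dead. The only reward is $1/H$, at the live state of layer $H$.

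Draw a key $a^\star$ uniformly from the $A^L$ action sequences. The comparator $\pi$ plays $a_h^\star$ at the live state of layer $h\le L$, and a fixed action elsewhere.

In each episode the adversary draws independent fair bits $\xi_1,\dots,\xi_L$. At the live state of layer $h\le L$, it leaves action $a_h^\star$ uncorrupted. Every other action survives exactly when $\xi_h=1$.

Call the episode *bad* if at most $k$ of the bits are zero. This has probability $\bar q$. Draw $u$ uniformly from $[0,\bar q]$ in a bad episode and from $(\bar q,1]$ otherwise. The reward at the last live state becomes $1/H-F(u)$. Since $u$ is uniform on $[0,1]$, property 1 holds.

**Indistinguishability.** A learner that is still alive has seen nothing in the episode except its own actions. We may therefore assume that it plans its $L$ live actions at the start of the episode. For every plan, survival is decided by independent fair bits.

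Call a plan *lucky* if it agrees with $a^\star$ in more than $k$ positions. If an unlucky plan survives, then $\xi_h=1$ wherever the plan differs from the key. The episode is then bad, and $u$ is uniform on $[0,\bar q]$.

Unlucky plans thus produce the same observations as a reference environment that does not involve the key. In that environment survival uses fair coins and $u$ is always uniform on $[0,\bar q]$. The two interactions have the same law up to and including the choice of the first lucky plan. Such a plan is therefore chosen with probability at most
$$T\binom L{k+1}A^{-(k+1)}\le\tfrac12.$$

**Regret.** Every plan survives with probability $q$, so its expected regret is nonnegative. An unlucky plan has expected regret $(q/\bar q)\int_0^{\bar q}F$. This proves the first inequality on average over keys, and hence for some key.

Taking $\epsilon=F(q)$ in (1) gives $\mathbb E\,C^{\rm loc}(\pi)\le T\int_0^qF$. The second inequality follows because $q\le\bar q\le qH^k$. ∎

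### Proof of Corollary 4

Take $L=\lceil\frac14\log_2T\rceil$ and $F(u)=\mathbf 1\{u\le\bar q\}/H$. Theorem 3 gives
$$\mathbb E\,\mathrm{Reg}(\pi)\ge\frac{Tq}{2H}=\widetilde\Omega(T^{3/4}),\qquad\mathbb E\,C^{\rm avg}(\pi)=\frac{Tq\bar q}H=\widetilde O(\sqrt T).$$
Since $m=\widetilde O(T^{1/(k+1)})$, any fixed $k$ with $k+1>4c$ contradicts the proposed guarantee. ∎

## Appendix D. Proofs for Section 4

### Proof of Lemma 5

At a visit in episode $\tau$, write $Y=r_{\tau,h}+V_\tau(x_{\tau,h+1})\in[0,2]$. Its conditional mean is $\mathcal T_\tau V_\tau\ge0$, evaluated at the visited pair. With probability at least $1-\delta'$, for every cell and every $n$, the sum of $\mathcal T_\tau V_\tau-Y$ over any interval of the first $n$ visits is at most $\sqrt{2n\iota}$. Work on this event and on that of Assumption 1. Fix $\pi,\epsilon,t$ as in the statement.

**Penalties stay small.** If $\lambda(z)\ge(\Lambda+1)\epsilon(z)$, then at a visit to $z$,
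$$
\begin{aligned}
Q_\tau-\mathcal T_\tau V_\tau&\le(\widehat Q_\tau-\lambda(z)-\mathcal T_\tau V_\tau)_+\\
&\le(\widehat Q_\tau-\mathcal TV_\tau-\Lambda\epsilon(z))_++(e_\tau(z)-\epsilon(z))_+.
\end{aligned}
$$
Summing since the last reset gives $Z(z)\le B(n)$. Such a penalty is therefore not doubled. Through episode $t$ we thus have
$$\lambda(z)\le\max\{1/(HT),\,4\Lambda\epsilon(z)\}\le8\Lambda.$$

**Approximate optimism.** Let $W$ be the nominal value function of $\pi$ when each visit to $z$ costs an additional $5\Lambda\epsilon(z)+1/(HT)$. By (i), on cell $z$,
$$Q_\tau\ge\min\{1,\ \mathcal TV_\tau-5\Lambda\epsilon(z)-1/(HT)\}.$$
Since $\mathcal TW\le1$, backward induction gives $V_\tau\ge W$. Together with $V_\tau\ge0$, this yields $V_\tau(x_{\tau,1})\ge v_\tau-1/T$.

**Deficits.** The resets divide the $n_z$ visits to $z$ into at most $I$ stretches. Each increment is at most one, so each stretch has total deficit at most $B(n_z)+1$. Because play is greedy, the increments of episode $\tau$ telescope to $V_\tau(x_{\tau,1})-r_\tau$. Therefore
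$$\sum_{\tau\le t}(v_\tau-r_\tau)\le1+I\sum_z(B(n_z)+1)\le\mathcal R+\kappa\theta,$$
where we used $\sum_z\sqrt{n_z}\le\sqrt{mHT}$. ∎

### Proof of Theorem 6

Rounding $\epsilon$ up to the grid increases $\langle N^\pi,\epsilon\rangle$ by at most one and does not increase $C^{\rm ex}(\epsilon)$. It therefore suffices to treat grid vectors.

The test cannot fire once $E_k\ge T$. So there are at most $J+1$ epochs and at most $T^2$ copies. Each copy faces an adaptive adversary on its own episodes. With probability at least $1-\delta$, the following three statements hold.

1. The conclusion of Lemma 5 holds for every copy.
2. For all $j$, $z$ and grid vectors $\epsilon$, we have $\sum_{t:j_t=j}(e_t(z)-\epsilon(z))_+\le2\alpha_jC^{\rm ex}(\epsilon)+2\iota$.
3. For all $j$, all grid vectors and all time intervals, we have $|\sum_t(\mathbf 1\{j_t=j\}-\alpha_j)v_t|\le\sqrt{mT\iota}\le\mathcal R$.

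Statement 2 is (F2), with a union bound over $j$, $z$ and the scalar $\epsilon(z)$. Statement 3 is Azuma's inequality, with a union bound that includes the $(2HT+1)^m$ grid vectors.

Fix $\epsilon$ and write $C=C^{\rm ex}(\epsilon)$. At any time in epoch $k$, let
$$Y_j=\alpha_j\sum_tv_t-R_j,$$
where the sum runs over the epoch so far. The regret of the epoch against $(v_t)$ is $\sum_jY_j$.

Call copy $j$ *valid* if $4\alpha_jC\le\theta_k$. By statement 2, a valid copy stays within its budget. Statements 1 and 3 then give $Y_j\le2\mathcal R+\kappa\theta_k\le E_k$ throughout the epoch. The test fires exactly when, for some $i<j$,
$$Y_i/\alpha_i-Y_j/\alpha_j>\Gamma E_k/\alpha_j.\tag{7}$$

**Epochs with $\theta_k<4C$.** Let $j^\star$ be the first valid copy. It exists because $\alpha_J\le1/T$ and $C\le2T$. We have $\theta_k<8\alpha_{j^\star}C$. This follows from minimality if $j^\star>0$, and from $\alpha_0\ge1/2$ otherwise. Hence $E_k/\alpha_{j^\star}\le16\kappa C$.

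Just before the last episode of the epoch, (7) is false. At that time $Y_i\le\alpha_i(\Gamma+1)E_k/\alpha_{j^\star}$ for $i<j^\star$, and $Y_j\le E_k$ for $j\ge j^\star$. The regret of the epoch is therefore at most $1+16\kappa C(\Gamma+J+2)$.

**Epochs with $\theta_k\ge4C$.** All copies are valid, so the regret of the epoch is at most $(J+1)E_k$. If the test ends the epoch, then (7) gives $Y_j<(1-\Gamma)E_k$. In that case the regret is at most
$$(J+1-\Gamma)E_k=-(J+1)E_{k+1}.$$
If there are two or more such epochs, all but the last have negative regret, and the second-to-last pays for the last. Their total is then nonpositive. If there is only one, it has $\theta_k\le\max\{\theta_0,8C\}$.

Combining the two cases gives
$$\sum_t(v_t-r_t)=O\big((J+1)\kappa\theta_0+(J+1)^2\kappa C\big).$$
Finally, $\mathrm{Reg}(\pi)\le\sum_t(v_t-r_t)+5\Lambda\langle N^\pi,\epsilon\rangle$. ∎

## Appendix E. Estimators and Proofs for Section 5

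### E.1 Constant Cells: Theorem 7

Fix a cell with nominal model $(\sigma,P)$. At its $k$-th visit, write $r_k$ for the reward and $x_k$ for the next state. Write $p_k$ for the actual transition law, $e_k$ for the corruption, and $f_k$ for the next layer's value function. Put $f_0\equiv1$ and $\Delta_k=f_{k-1}-f_k$.

The usual estimate of $Pf_n$ reuses old samples. Since the adversary can make $f_n$ depend on those samples, its error bound carries a factor $\sqrt D$. We instead estimate each decrement $\Delta_\tau$ mainly from the samples drawn after it was determined.

**The estimator.** After $n$ visits, let $\widehat P_n$ be the empirical law of $x_1,\dots,x_n$. Define
$$R=\frac nK,\qquad a_\tau=\frac1{n+1-\tau+R},\qquad w_k=\sum_{\tau\le k}a_\tau\Delta_\tau,\qquad\rho_n=Rw_n.$$
Then $\sum_{k\le n}w_k+\rho_n=1-f_n$. Put
$$\ell=1+\ln(1+K),\qquad\eta_n=\min\Big\{\frac1{2\ell},\sqrt{\frac{KD\iota}n}\Big\},\qquad\zeta_n=\frac{D\iota}{\eta_nn}.$$
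The estimate and its bonus are
$$\widehat\mu_n=\frac1n\sum_{k\le n}r_k+1-\sum_{k\le n}w_k(x_k)-\widehat P_n\rho_n,\qquad b_n=4\ell\eta_n\widehat P_n\rho_n+11\zeta_n+\frac{4K\theta}n.$$
The output $\widehat Q$ starts at 2. After visit $n$, round $\widehat\mu_n+b_n$ up to the grid, and replace $\widehat Q$ by the result if it is smaller.

Estimates only decrease and penalties only increase, so $\Delta_k\ge0$. All values $Q_t$ lie on the grid. Hence the functions $f_k$ lie in a fixed class $\mathcal F$ of size at most $(HT+1)^D$.

**Concentration.** Fix $n$ and drop it from the subscripts. The function $w_k$ is determined before $x_k$ is drawn. Since $a_k$ increases with $k$,
$$0\le w_k\le\min\{a_k,\rho/R\},\qquad a_k\le1/R,\qquad\sum_ka_k\le\ell.\tag{8}$$
Let $\bar p=\frac1n\sum_kp_k$, and note that $\zeta\ge\max\{\sqrt{\iota/n},\ \iota/(\eta R)\}$.

With probability at least $1-\delta'$, the following hold for all cells and all $n$. First, the average reward is within $\zeta$ of the average of its conditional means. Second, by (F1) with parameter $\eta R$,
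$$\Big|\sum_k(w_k(x_k)-p_kw_k)\Big|\le\eta R\sum_kp_kw_k^2+\zeta.\tag{9}$$
Third, by (F1) with $s=3D\iota$, every $g=f-f'\ge0$ with $f,f'\in\mathcal F$ satisfies
$$|\widehat Pg-\bar pg|\le\eta\,\bar pg+3\zeta.\tag{10}$$

With $a_0=0$, we have $\rho=\sum_\tau R(a_\tau-a_{\tau-1})(f_{\tau-1}-f_n)$. The coefficients are nonnegative and sum to at most one. So (10) also holds for $g=\rho$. In particular, $\bar p\rho\le2\widehat P\rho+6\zeta$.

**Corruption.** Suppose that $\sum_{k\le n}(e_k-\epsilon)_+\le\theta$, and put $\xi=\ell\epsilon+K\theta/n$. Both $\frac1n\sum_ke_k$ and $\sum_ka_ke_k$ are at most $\xi$. The bias of the average reward is therefore at most $\xi$, and so are $|\sum_k(p_k-P)w_k|$ and $|(\bar p-P)\rho|$. By (8),
$$R\sum_kp_kw_k^2\le R\sum_kPw_k^2+R\sum_ke_ka_k^2\le\ell P\rho+\xi.$$
Adding the three biases and the three fluctuations, and using $\eta\ell\le1/2$, we obtain
$$
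\begin{aligned}
|\widehat\mu_n-\sigma-Pf_n|&\le3\xi+5\zeta+\eta(\ell P\rho+\xi)+\eta\bar p\rho\\
&\le4\xi+5\zeta+2\eta\ell\,\bar p\rho\ \le\ b_n+4\ell\epsilon.
\end{aligned}
$$
Value functions only decrease, so Assumption 1(i) follows with $\Lambda=4\ell$.

**Summing the errors.** At visit $n+1$, the summand in Assumption 1(ii) is at most $2b_n+1/(HT)+P(f_n-f_{n+1})$. The last two terms sum to at most 2, and the first visit contributes at most 2. It remains to bound $\sum_{n\le N}b_n$.

Consider a dyadic block $M\le n<2M$ with $n\le N$. On this block, $\widehat P_n\le2\widehat P_{\min\{2M,N\}}$ as measures. With $R'=2M/K$, the coefficients of $\Delta_\tau$ in the functions $\rho_n$ sum to at most
$$\sum_{j=1}^{2M}\frac{R'}{j+R'}\le R'\ell.$$
Since $\sum_\tau\Delta_\tau\le1$, we get $\sum_n\rho_n\le2M\ell/K$ pointwise. The block therefore contributes at most $4\ell\sqrt{MD\iota/K}$ to $\sum_n\eta_n\widehat P_n\rho_n$.

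Also $\zeta_n\le2\ell D\iota/n+\sqrt{D\iota/(Kn)}$. Summing over the blocks gives
$$\sum_{n\le N}b_n=\widetilde O\big(\sqrt{ND/K}+K\theta+D\big).$$
Assumption 1 holds with $\beta_1=\widetilde O(D/K)$, $\beta_2=\widetilde O(K)$ and $\beta_3=\widetilde O(D)$. Each update uses $O(n^2)$ evaluations of stored value functions. Theorem 6 completes the proof. ∎

**Proof of Corollary 8.** Define the nominal model of each cell as the average of the true models of its pairs, weighted by the occupancy of $\pi$. If the cell has zero occupancy, use any of its pairs. By induction over layers, $\pi$ has the same state distributions and the same value in the two MDPs. Convexity gives $e_t(z)\le\epsilon(z)$, so $C^{\rm ex}(\epsilon)=0$. Apply Theorem 7 with $K=D$, noting that the algorithm does not depend on the nominal model. ∎

### E.2 Linear Cells: Theorem 9

The excess never exceeds $2T$, so the estimator may assume $\theta\le2T$. Put $d'=2d\ln(1+T)$.

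**The estimator.** For each level $\alpha\in\{1,1/2,\dots,2^{-J}\}$, a cell keeps a list of samples and a matrix $\Sigma_\alpha$, initially the identity. A sample with feature $\psi_k$ joins every level at which $s=\|\psi_k\|_{\Sigma_\alpha^{-1}}>\alpha$. At that level it has weight $\omega_k=\alpha/s$, and $\omega_k\psi_k\psi_k^\top$ is added to $\Sigma_\alpha$.

Each addition multiplies the determinant by at least $1+\alpha^2$. Level $\alpha$ therefore holds at most $d'/\alpha^2$ samples.

Given the next layer's value function $f$, let
$$\widehat w_\alpha=\Sigma_\alpha^{-1}\sum_k\omega_k\psi_k(r_k+f(x_k)),$$
where the sum runs over the samples of that level. For a query feature $\psi$, write $s_\alpha=\|\psi\|_{\Sigma_\alpha^{-1}}$. With $\beta$ specified below, the output is
$$\widehat Q=\min\Big\{2,\ \min_\alpha\big[\psi^\top\widehat w_\alpha+\beta\alpha+\theta\alpha^2+(\beta+\theta+2\sqrt{d'})(s_\alpha/\alpha-1)_+\big]\Big\}.$$

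**Noise.** A value function is determined by the vectors $\widehat w_\alpha$, the matrices $\Sigma_\alpha^{-1}$, and the penalties capped at 2. These are $O(m(J+1)d^2)$ numbers, each bounded by $2T$. Changing each by $\varepsilon\le1$ changes the function by at most $\mathrm{poly}(d,T,\beta)\sqrt\varepsilon$.

The value functions therefore have a $1/T$-net of logarithmic size $O(m(J+1)d^2\ln(2dT\beta))$. Let $Y_k$ be $r_k+f(x_k)$ minus its conditional mean. Apply (F3) to $\sqrt{\omega_k}\psi_k$ and $\sqrt{\omega_k}Y_k$, with a union bound over cells, levels and the net. Passing from $f$ to the net changes the norm in (F3) by at most 2. For a suitable $\beta=\widetilde O(d\sqrt m)$, with probability at least $1-\delta'$ we always have
$$2\sqrt d+\Big\|\sum_k\omega_k\psi_kY_k\Big\|_{\Sigma_\alpha^{-1}}\le\beta.$$

**Corruption.** Write $\mathcal Tf=\psi^\top w$. Regularization and noise contribute at most $\beta s_\alpha$ to $|\psi^\top(\widehat w_\alpha-w)|$. Corruption contributes at most
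$$\sum_k\omega_k|\psi^\top\Sigma_\alpha^{-1}\psi_k|\big(\epsilon+(e_k-\epsilon)_+\big)\le\epsilon\sqrt{d'}\,\frac{s_\alpha}\alpha+\theta\alpha s_\alpha.$$
The first term uses Cauchy–Schwarz and the bound on the number of samples. The second uses $\omega_k\|\psi_k\|_{\Sigma_\alpha^{-1}}\le\alpha$. Hence
$$|\psi^\top(\widehat w_\alpha-w)|\le\frac{s_\alpha}\alpha\big(\beta\alpha+\theta\alpha^2+\sqrt{d'}\,\epsilon\big).$$
Since $\epsilon\le2$, this gives Assumption 1(i) with $\Lambda=\sqrt{d'}$.

**Summing the errors.** At a visit, take the smallest level with $s_\alpha\le\alpha$. The level $\alpha=1$ always qualifies. The summand in Assumption 1(ii) is at most $2(\beta\alpha+\theta\alpha^2)$.

If $\alpha>2^{-J}$, the sample joins level $\alpha/2$. This happens at most $\min\{n,4d'/\alpha^2\}$ times, so these visits contribute at most $4\beta\sqrt{d'n}+8d'\theta$. Visits with $\alpha=2^{-J}$ contribute at most $2(\beta+\theta)$ in total.

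Assumption 1 thus holds with $\beta_1=\widetilde O(md^3)$, $\beta_2=\widetilde O(d)$ and $\beta_3=1$. Theorem 6 completes the proof. ∎

**Proof of Proposition 10.** Take $m$ arms with distinct angles $\varphi_a$ and features $(1,\cos\varphi_a,\sin\varphi_a)/\sqrt2$. Each arm is its own cell. Draw $a^\star$ uniformly, and let the nominal reward of arm $a$ be $(1+\cos(\varphi_a-\varphi_{a^\star}))/2$.

The adversary sets the reward of every other arm to zero, so $C^{\rm loc}(a^\star)=0$. Until the learner plays $a^\star$, it observes only zeros. It therefore plays $a^\star$ in episode $t$ with probability at most $t/m$. Each episode $t\le\lfloor m/2\rfloor$ has expected regret at least $1/2$, and later episodes have nonnegative regret. ∎
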